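\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mdframed}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{\textbf{A Direct-Sum Theorem for Deterministic Sub-sampled Methods on Smooth Nonconvex Finite Sums, up to Logarithmic Factors}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether subsampling can lower the worst-case cost of a deterministic method for minimizing an average of $d$ possibly nonconvex functions of $n$ variables. The known negative answer uses more variables than evaluations, so it says nothing when $n\le d$. We prove a simulation theorem that holds for all $n$ and $d$. Suppose that the components have Lipschitz $p$th derivatives with a common constant, that an evaluation returns all derivatives up to order $p$, and that the initial optimality gap is at most $\Delta$. The task is to return an approximate first-order stationary point (or second-order, if $p\ge2$) whose value exceeds the initial one by at most $\Delta$. We show that a deterministic method that does this with $dP$ component evaluations can be converted into one that evaluates only the whole objective, at most $P$ times a polylogarithmic factor. This factor depends on neither $n$ nor $d$. We also treat methods that inspect all component values at points of their choice, for instance to sample the largest losses. At the price of a polylogarithmically smaller admissible gap, each such inspection can be replaced by one objective value. The simulation uses no hard instance, so it also applies where the complexity of minimizing a single function is unknown. Only evaluations are counted, not arithmetic operations.
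\end{abstract}

\section{Introduction}\label{sec:1}

\noindent\textbf{Motivation and Contributions.} This paper concerns deterministic methods for
\begin{equation}\label{prob}
\min_{x\in\R^n} f(x):=\frac1d\sum_{i=1}^d f_i(x),
\end{equation}
where the components $f_i$ are smooth and need not be convex. A \textit{full-sample} method evaluates all $d$ components at every point that it visits. A \textit{sub-sampled} method may evaluate a few of them here and a few others there.

Gon\c calves and Grapiglia \cite{GG} proposed sub-sampled trust-region methods for \eqref{prob} whose guarantees involve no probability. Their methods use exact function values and adapt the sample sizes. In their experiments, the sample consists of the components with the largest values, and the cost falls by up to one half. Their theorems bound the number of iterations. The question behind their work remains: can a deterministic sub-sampled method have a much smaller \textit{worst-case cost} than every full-sample method?

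With random samples the answer is yes. In high dimension, finding a point with $\|\nabla f(x)\|\le\varepsilon_g$ takes $\Theta(d+\sqrt d\,\varepsilon_g^{-2})$ component gradients \cite{FLLZ,PTJ}, and the higher-order analogue is also known \cite{Wu}. For deterministic methods, the closest earlier result is that of Emmenegger, Kyng and Zehmakan \cite{EKZ}, who build on \cite{AS,WS,CDHS}. They show that $\Omega(d\,\varepsilon_g^{-(p+1)/p})$ component evaluations are needed when the $p$th derivatives are Lipschitz continuous. This matches the cost of the full-sample method of \cite{BGMST}.

That lower bound leaves two possibilities open, and both are relevant to \cite{GG}. First, its hard instances have dimension of the order of $d\,\varepsilon_g^{-(p+1)/p}$, whereas classical data fitting problems, and the test problem of \cite{GG}, have $n\le d$. Dimension matters here: in low dimension there are methods with better exponents \cite{Vav,BM,CBS,HZ}. We know of no matching bounds for general $n$ and $p$, even for $d=1$. Finite-sum lower bounds in a fixed dimension are listed as an open direction in \cite{PTJ}. Second, the oracle of \cite{EKZ} charges as much for a value as for a derivative. It therefore does not limit the number of derivatives needed by a method that selects its samples by looking at the component values.

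We address both possibilities by a reduction. We construct a full-sample method that runs a given deterministic sub-sampled method and invents the components as it goes. For a method that makes $dP$ component evaluations, the results are as follows.
\begin{enumerate}
\item \textit{Simulation} (Theorem~\ref{thm:sim}). Let $g$ have bounded derivatives of orders $0,\ldots,p$ and a Lipschitz $p$th derivative, and let $K\ge1$. With $16KP$ evaluations of $g$ we reproduce the output of the method on a finite sum whose average differs from $g$ by an amount exponentially small in $K$. The derivative bounds of the components exceed those of $g$ by a factor $\mathcal O(K\ln^{p+1}(16KP))$. If distinct query points are separated at the finest scale of the simulation, the average is exactly $g$. The task that the method solves plays no role.
\item \textit{Stationary points} (Theorem~\ref{thm:main}(b)). Suppose that the components have $L$-Lipschitz $p$th derivatives and that $f(0)-\inf f\le\Delta$. Let $\cP_d$ be the least $P$ for which a deterministic method returns an approximate first- or second-order stationary point $x$ with $f(x)\le f(0)+\Delta$. Then, for all $n$ and $d$,
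\[
\cP_d\ \le\ \cP_1\ \le\ C\ln^{2p(p+2)+1}(3T)\,\cP_d .
\]
Here $C$ depends only on $p$, and $T\ge1$ is the usual dimension-free iteration bound, which is $L\Delta\varepsilon_g^{-2}$ for $p=1$. Every descent method satisfies the condition on $f(x)$.
\item \textit{Selection by component values} (Theorem~\ref{thm:main}(a)). The method may also inspect all component values at points of its choice. The full-sample method then replaces each inspection by one objective value, and it succeeds whenever the initial gap is smaller than $\Delta$ by a polylogarithmic factor. The same holds for component gradients when Hessians are sub-sampled.
\end{enumerate}
Thus a deterministic lower bound for one function, in any dimension, becomes a finite-sum lower bound that is larger by a factor $d$, up to logarithms. These are worst-case statements for arbitrary smooth components. They do not cover classes of convex or mutually similar components, and they are compatible with the savings observed in \cite{GG}.

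The idea of placing unknown information in components that have not yet been queried comes from \cite{WS,EKZ}. It also underlies the composition theorem for decision trees \cite{Tal}. Our difficulty is that an arbitrary smooth function has no given sequence of pieces to hide. We create such pieces during the run, at all scales, by a Whitney-type patching \cite{Whi}. To avoid factors that depend on $n$, we use cutoff functions with exponential tails. These are smooth analogues of the random partitions of Bartal \cite{Bar} and of the partitions of unity of Lee and Naor \cite{LN}.
\\[0.3cm]
\noindent\textbf{Contents.} Section~\ref{sec:2} fixes the model of computation and constructs the cutoff functions. The simulation is described and analyzed in Section~\ref{sec:3}, and it is applied to stationary points in Section~\ref{sec:4}. Section~\ref{sec:5} derives explicit lower bounds, and Section~\ref{sec:6} lists what remains open.
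\\[0.3cm]
\noindent\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean norm and for the induced norm of a multilinear form. The open ball with center $c$ and radius $r$ is $B(c,r)$. An integer $p\ge1$ is fixed throughout. The letter $C$ denotes positive constants that depend only on $p$ and may change from line to line. For $h\in C^p(\R^n)$, we set
\[
\|\nabla^{p+1}h(x)\|:=\limsup_{y\to x}\frac{\|\nabla^ph(y)-\nabla^ph(x)\|}{\|y-x\|},\qquad
|h|_j:=\sup_{x}\|\nabla^jh(x)\|\quad(0\le j\le p+1).
\]
Thus $|h|_{p+1}$ is the Lipschitz constant of $\nabla^ph$. For $j\le p$, the \textit{$j$-jet} of $h$ at $x$ is $(h(x),\nabla h(x),\ldots,\nabla^jh(x))$.

\section{Assumptions and Auxiliary Results}\label{sec:2}

A method learns about $f_1,\ldots,f_d\in C^p(\R^n)$ through two kinds of queries:
\begin{itemize}
\item a \textit{component query} $(i,x)$ returns the $p$-jet of $f_i$ at $x$;
\item a \textit{sweep of order} $j\le p$ at $x$ returns the $j$-jet at $x$ of each of the $d$ components.
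\end{itemize}
For example, a sub-sampled gradient in \cite{GG} takes one component query per sampled index. An exact function value, together with the ranking of the components by value, takes one sweep of order zero. We assume the following.
\begin{itemize}
\item[\textbf{(A1)}] The method $\cA$ is deterministic: each query, the decision to stop and the output are functions of the earlier answers. It makes at most $dP$ component queries, where $P\ge1$ is an integer, and a bounded number of sweeps.
\end{itemize}
By stopping $\cA$ when a budget is exhausted, we may assume that it respects its budgets on all inputs. A \textit{full-sample method} is a deterministic method that has access to a single function $g$. An \textit{evaluation of order $j$} returns the $j$-jet of $g$ at one point. Computation between queries is free.

For $\rho>0$ and $q\in\{0,\ldots,p+1\}$, define the pointwise seminorm
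\[
[h]_x=[h]_{x,\rho,q}:=\sum_{j=0}^q\frac{\rho^j}{j!}\|\nabla^jh(x)\|.
\]
It is nondecreasing in $\rho$, and the Leibniz rule gives $[uv]_x\le[u]_x[v]_x$. We also fix a nondecreasing function $\psi\in C^\infty(\R)$ with $\psi=0$ on $(-\infty,0]$ and $\psi=1$ on $[1,\infty)$.

The first lemma provides cutoff functions whose derivatives are small wherever their values are small.

\begin{lemma}\label{lem:bump}
There is a constant $C_0\ge1$, depending only on $p$, with the following property. For $\sigma\ge1$, $c\in\R^n$ and $r>0$, there is a $C^\infty$ function $\beta=\beta_{c,r}:\R^n\to[0,1]$ that equals $1$ on $B(c,r)$, has compact support in $B(c,2r)$, and satisfies
\begin{equation}\label{eq:bump}
\sum_{j=1}^{p+1}\frac{\rho^j}{j!}\|\nabla^j\beta(x)\|\le\frac{\beta(x)+e^{-\sigma}}2
\qquad\text{for all }x\in\R^n\text{ and }\rho\le\frac r{C_0\sigma}.
\end{equation}
\end{lemma}

\begin{proof}
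The function $\varphi(t):=\exp(t\psi(-t))$ takes values in $(0,1]$. It equals $1$ for $t\ge0$ and $e^t$ for $t\le-1$, and $|\varphi^{(j)}|\le C\varphi$ for $j\le p+1$. Put $\Phi(t):=\varphi(t)\psi(t+\sigma+1)$. Since $\Phi=\varphi$ on $[-\sigma,\infty)$ and $\varphi\le e^{-\sigma}$ elsewhere, we have $|\Phi^{(j)}|\le C(\Phi+e^{-\sigma})$. Define
\[
\beta(x):=\Phi\left(\sigma-\sigma\|x-c\|^2/r^2\right).
\]
This function equals $1$ on $B(c,r)$ and vanishes when $\|x-c\|\ge\sqrt3\,r$. On $B(c,2r)$, the argument of $\Phi$ is a quadratic whose gradient and Hessian have norms at most $4\sigma/r$ and $2(\sigma/r)^2$. The chain rule gives $\|\nabla^j\beta\|\le C(\sigma/r)^j(\beta+e^{-\sigma})$, and \eqref{eq:bump} follows for $C_0$ large.
\end{proof}

In high dimension, many of these functions can overlap at one point. The next lemma shows that their products remain under control.

\begin{lemma}\label{lem:prod}
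Let $\beta_1,\ldots,\beta_m$ be functions from Lemma~\ref{lem:bump} with arbitrary centers and with radii at least $C_0\sigma\rho$, where $m\le e^\sigma$. Put $\theta_l:=\prod_{s\le l}(1-\beta_s)$, with $\theta_0=1$. Then, for every $x$ and $q$,
\[
[\theta_l]_x\le2,\qquad[\theta_{l-1}-\theta_l]_x\le4,\qquad\sum_{l=1}^m[\theta_{l-1}-\theta_l]_x\le10 .
\]
\end{lemma}

\begin{proof}
Let $b_s:=\beta_s(x)$ and $\eta:=e^{-\sigma}$, so that $m\eta\le1$. By \eqref{eq:bump},
\[
[\beta_s]_x\le\frac{3b_s+\eta}2\le2,\qquad
[1-\beta_s]_x\le1-\frac{b_s}2+\frac\eta2\le\Big(1-\frac{b_s}2\Big)(1+\eta).
\]
Hence $[\theta_l]_x\le(1+\eta/2)^m\le2$. Since $\theta_{l-1}-\theta_l=\beta_l\theta_{l-1}$, the second bound follows. Moreover,
\[
\sum_{l=1}^m[\theta_{l-1}-\theta_l]_x\le e\sum_{l=1}^m\frac{3b_l+\eta}2\prod_{s<l}\Big(1-\frac{b_s}2\Big)\le e\Big(3+\frac12\Big)\le10,
\]
because $\sum_l\frac{b_l}2\prod_{s<l}(1-\frac{b_s}2)$ telescopes to at most $1$.
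\end{proof}

\section{Method for Simulating Subsampling with Full Samples}\label{sec:3}

In this section the unknown function $g$ belongs to the following class. The boundedness requirement is removed in Corollary~\ref{cor:exact} and in Section~\ref{sec:4}.
\begin{itemize}
\item[\textbf{(A2)}] $\cF:=\{g\in C^p(\R^n):|g|_q\le L_q\text{ for }0\le q\le p+1\}$, where $L_0,\ldots,L_{p+1}$ and $R$ are positive numbers with $L_q\le RL_{q+1}$ for $q\le p$.
\end{itemize}
Fix an integer $K\ge1$, the number of scales, and set
\[
\sigma:=\ln(16KP),\qquad r_k:=2^{-k}R,\qquad\rho_k:=\frac{r_k}{C_0\sigma}\qquad(1\le k\le K).
\]

The simulation keeps a model of $g$ and $d$ invented components. When the model changes, the change is shared among the components that have not been queried nearby. The function $g$ is evaluated before such components become scarce.

We number the queries of $\cA$, of both kinds, by $t=1,2,\ldots$. Query $t$ is made at $x_t$, and if it is a component query, its index is $i_t$. The algorithm will select a set $\cS$ of component queries, whose points we call \textit{centers}. For $1\le k\le K$ and $t\ge0$, define
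\[
U_{k,t}:=\bigcup_{s\in\cS,\ s\le t}B(x_s,10r_k),\qquad
\Theta_{k,t}:=\prod_{s\in\cS,\ s\le t}(1-\beta_{x_s,10r_k}),\qquad\Theta_{0,t}:=0.
\]
Component $i$ is \textit{retired} at time $t$ if it has received more than $8P$ component queries up to that time. In that case we set $\phi_{k,i,t}:=0$. Otherwise,
\[
\phi_{k,i,t}:=\prod_{s\le t,\ i_s=i}(1-\beta_{x_s,r_k}),
\]
where the product runs over component queries only. The weights used for sharing are
\begin{equation}\label{eq:mu}
\mu_{i,t}:=\sum_{k=1}^K(\Theta_{k,t}-\Theta_{k-1,t})\frac{\phi_{k,i,t}}{W_{k,t}},
\qquad\text{where}\quad W_{k,t}:=\frac1d\sum_{l=1}^d\phi_{k,l,t}.
\end{equation}
The factor $\Theta_{k,t}-\Theta_{k-1,t}$ vanishes on $U_{k,t}$, and we define the $k$th term to be zero there.

\begin{mdframed}
\noindent\textbf{Algorithm 1:} Full-Sample Simulation of $\cA$
\\[0.2cm]
\noindent\textbf{Step 0.} Given $\cA$, $\cF$, $R$ and $K$, set $\cS:=\emptyset$ and $t:=1$.
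\\[0.2cm]
\noindent\textbf{Step 1.} If $\cA$ stops, return its output. Otherwise, receive its query at $x_t$.
\\[0.2cm]
\noindent\textbf{Step 2.1.} If the query is a sweep of order $j$, evaluate the $j$-jet of $g$ at $x_t$.
\\[0.2cm]
\noindent\textbf{Step 2.2.} If it is a component query, test whether some $k\in\{1,\ldots,K\}$ satisfies both of the following conditions:
\begin{itemize}
\item[(i)] $\|x_t-x_s\|\ge8r_k$ for all $s\in\cS$;
\item[(ii)] more than $d/16$ component queries $s\le t$ have $x_s\in B(x_t,4r_k)$.
\end{itemize}
If so, evaluate the $p$-jet of $g$ at $x_t$ and add $t$ to $\cS$.
\\[0.2cm]
\noindent\textbf{Step 3.} By a fixed rule, select $G_t\in\cF$ that agrees with all evaluations of $g$ made so far.
\\[0.2cm]
\noindent\textbf{Step 4.} For $i=1,\ldots,d$, set $f_{i,1}:=G_1$ if $t=1$, and otherwise
\begin{equation}\label{eq:update}
f_{i,t}:=f_{i,t-1}+\mu_{i,t-1}\,(G_t-G_{t-1}).
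\end{equation}
\noindent\textbf{Step 5.} Answer the query as if the components were $f_{1,t},\ldots,f_{d,t}$. Set $t:=t+1$ and go to Step~1.
\end{mdframed}

\begin{remark}
(i) Step~3 is always possible, because $g$ itself is a candidate. We make no claim about its arithmetic cost. (ii) The weight $\mu_{i,t-1}$ depends only on the first $t-1$ queries, so Algorithm~1 accesses $g$ only in Steps~2.1 and~2.2. (iii) Retirement keeps the number of factors in $\phi_{k,i,t}$ independent of $d$. This is why no factor $\ln d$ appears in our bounds.
\end{remark}

In the lemmas below we assume (A1), (A2) and $g\in\cF$. Let $N$ be the total number of queries. For the analysis, we put $G_{N+1}:=g$, apply Step~4 once more, and define
\[
f_i:=f_{i,N+1},\qquad f:=\frac1d\sum_{i=1}^df_i .
\]
We first show that there are few centers, and that few queries lie near any point that is far from all centers.

\begin{lemma}\label{lem:count}
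We have $|\cS|\le16KP$. If $y\notin U_{k,t}$, then at most $d/16$ component queries $s\le t$ have $x_s\in B(y,2r_k)$.
\end{lemma}

\begin{proof}
Consider the centers that pass the test of Step~2.2 with a given $k$. By (i), the balls of radius $4r_k$ around them are disjoint. By (ii), each of these balls contains more than $d/16$ of the at most $dP$ component queries. So there are at most $16P$ such centers for each $k$.

Now suppose that more than $d/16$ component queries up to time $t$ lie in $B(y,2r_k)$, and let $s$ be the last of them. They all lie in $B(x_s,4r_k)$, so (ii) holds at time $s$. Either (i) fails or $x_s$ becomes a center. In both cases, after time $s$ some center is at distance less than $8r_k$ from $x_s$. Hence $y\in U_{k,t}$.
\end{proof}

In particular, all the products above have at most $e^\sigma$ factors, so Lemma~\ref{lem:prod} applies to them. The next lemma shows that, at each point and scale, the weights have bounded variation in time.

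\begin{lemma}\label{lem:weights}
Let $y\notin U_{k,t}$ and $\rho=\rho_k$. Then $W_{k,s}(y)\ge1/2$ for $s\le t$. Moreover, for every $i$ and $q$, the functions $m_s:=\phi_{k,i,s}/W_{k,s}$ satisfy
\begin{equation}\label{eq:bv}
[m_t]_y+\sum_{s=1}^t[m_{s-1}-m_s]_y\le32 .
\end{equation}
Consequently, $\mu_{i,t}\in C^\infty(\R^n)$ and $\frac1d\sum_i\mu_{i,t}=\Theta_{K,t}$.
\end{lemma}

\begin{proof}
We omit the index $k$. A sweep does not change $W$. For a component query $s$, we have $W_{s-1}-W_s=a_s/d$, where $a_s:=\phi_{i_s,s-1}-\phi_{i_s,s}$. At most $d/8$ queries retire a component, and for these $[a_s]_y\le2$ by Lemma~\ref{lem:prod}. For any other query, $a_s$ vanishes near $y$ unless $x_s\in B(y,2r_k)$. By Lemma~\ref{lem:count} this happens at most $d/16$ times, and then $[a_s]_y\le4$. Therefore
\[
\sum_{s=1}^t[W_{s-1}-W_s]_y\le\frac12 .
\]
Since $W_0=1$, we obtain $[1-W_s]_y\le1/2$, and so $W_s(y)\ge1/2$. The identity $1/W_s=1+(1-W_s)/W_s$ then gives $[1/W_s]_y\le2$. In particular, $[m_t]_y\le4$. Furthermore,
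\[
m_{s-1}-m_s=\frac{\phi_{i,s-1}-\phi_{i,s}}{W_{s-1}}-\phi_{i,s}\frac{W_{s-1}-W_s}{W_{s-1}W_s}.
\]
By Lemma~\ref{lem:prod}, and allowing for one retirement, $\sum_s[\phi_{i,s-1}-\phi_{i,s}]_y\le12$. Thus the sum in \eqref{eq:bv} is at most $12\cdot2+2\cdot4\cdot\frac12=28$, which proves \eqref{eq:bv}.

The open sets $U_{k,t}$ and $\{W_{k,t}>0\}$ cover $\R^n$, and the $k$th term of \eqref{eq:mu} is smooth on both. Its average over $i$ is $\Theta_{k,t}-\Theta_{k-1,t}$, and these differences add up to $\Theta_{K,t}$.
\end{proof}

Next, we verify that no answer is contradicted later.

\begin{lemma}\label{lem:consistent}
When $\cA$ is run on $f_1,\ldots,f_d$, it makes the same queries and returns the same output as in Algorithm~1.
\end{lemma}

\begin{proof}
By \eqref{eq:update},
\[
f_i-f_{i,t}=\sum_{s=t}^N\mu_{i,s}(G_{s+1}-G_s).
\]
Suppose that query $t$ is a component query. Then $\phi_{k,i_t,s}$ vanishes on $B(x_t,r_K)$ for all $k$ and all $s\ge t$. Hence $f_{i_t}=f_{i_t,t}$ on that ball.

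Suppose instead that it is a sweep of order $j$. Then $G_t,\ldots,G_{N+1}$ have the same $j$-jet at $x_t$. By the Leibniz rule, $f_i$ and $f_{i,t}$ have the same $j$-jet at $x_t$ for every $i$.

All answers are therefore correct for $f_1,\ldots,f_d$. Since $\cA$ is deterministic, the claim follows by induction on $t$.
\end{proof}

It remains to bound the derivatives of $f_i$. Estimating the $N$ updates \eqref{eq:update} one at a time would give a bound that grows with $N$. Instead, we separate the scales and sum by parts in time. For $1\le t\le N+1$, let $g_{0,t}:=0$ and, for $1\le k\le K$,
\[
g_{k,t}:=G_1+\sum_{s=1}^{t-1}\Theta_{k,s}(G_{s+1}-G_s),\qquad h_{k,t}:=g_{k,t}-g_{k-1,t}.
\]
By Lemma~\ref{lem:weights}, $f=g_{K,N+1}$.

\begin{lemma}\label{lem:layers}
For all $k$, $t$, $q$ and $y$, with $\rho=\rho_k$,
\[
[g_{k,t}-G_t]_y\le CL_qr_k^q\qquad\text{and}\qquad[h_{k,t}]_y\le CL_qr_k^q .
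\]
\end{lemma}

\begin{proof}
Since $\Theta_{k,0}=1$, summation by parts gives
\begin{equation}\label{eq:patch}
g_{k,t}-G_t=\sum_{s\in\cS,\ s<t}(\Theta_{k,s-1}-\Theta_{k,s})(G_s-G_t).
\end{equation}
The $s$th term vanishes near $y$ unless $\|y-x_s\|<20r_k$. The function $v:=G_s-G_t$ has zero $p$-jet at $x_s$ and satisfies $|v|_q\le2L_q$. So, for such $y$ and for $j\le q$, Taylor's theorem gives $\|\nabla^jv(y)\|\le2L_q(20r_k)^{q-j}$. As $\rho_k\le r_k$, this yields $[v]_y\le CL_qr_k^q$. The first bound now follows from Lemma~\ref{lem:prod}.

For $k\ge2$, the second bound follows from the first one at levels $k$ and $k-1$, because $\rho_k\le\rho_{k-1}$ and $r_{k-1}=2r_k$. For $k=1$, we have $h_{1,t}=G_t+(g_{1,t}-G_t)$, and (A2) gives $[G_t]_y\le eL_qR^q\le CL_qr_1^q$.
\end{proof}

\begin{lemma}\label{lem:smooth}
For all $i$ and $0\le q\le p+1$, we have $|f_i|_q\le CK\sigma^qL_q$.
\end{lemma}

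\begin{proof}
Note that $\sum_kh_{k,1}=G_1$ and
\[
h_{k,s+1}-h_{k,s}=(\Theta_{k,s}-\Theta_{k-1,s})(G_{s+1}-G_s).
\]
Hence \eqref{eq:mu} and \eqref{eq:update} give $f_i=\sum_{k=1}^KF_k$, where
\[
F_k:=h_{k,1}+\sum_{s=1}^N\frac{\phi_{k,i,s}}{W_{k,s}}\,(h_{k,s+1}-h_{k,s}),
\]
and the $s$th term of this sum is zero on $U_{k,s}$.

Fix $k$ and $y$. Let $t\in\{0,\ldots,N\}$ be the last time at which $y\notin U_{k,t}$. The terms with $s>t$ vanish near $y$. With $m_s$ as in Lemma~\ref{lem:weights}, and since $m_0=1$, summation by parts shows that near $y$
\[
F_k=m_th_{k,t+1}+\sum_{s=1}^t(m_{s-1}-m_s)h_{k,s}.
\]
Lemmas~\ref{lem:weights} and~\ref{lem:layers} now give $[F_k]_{y,\rho_k,q}\le CL_qr_k^q$. Therefore
\[
\|\nabla^qF_k(y)\|\le CL_q(r_k/\rho_k)^q\le C\sigma^qL_q .
\]
Summing over $k$ completes the proof.
\end{proof}

These lemmas give the simulation theorem.

\begin{theorem}\label{thm:sim}
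Suppose that {\bf(A1)} and {\bf(A2)} hold, let $K\ge1$ be an integer, and put $\sigma=\ln(16KP)$. For every $g\in\cF$, Algorithm~1 makes at most $16KP$ evaluations of order $p$, plus one evaluation of order $j$ for each sweep of order $j$. It returns the output of $\cA$ on components $f_1,\ldots,f_d\in C^p(\R^n)$ which, together with their average $f$, satisfy
\begin{equation}\label{eq:sim}
|f_i|_q\le CK\sigma^qL_q,\qquad|f-g|_q\le C\sigma^qL_{p+1}(2^{-K}R)^{p+1-q}\qquad(0\le q\le p+1).
\end{equation}
If distinct query points are at least $20\cdot2^{-K}R$ apart, the components can be chosen so that $f=g$.
\end{theorem}

\begin{proof}
The number of evaluations, the statement about the output and the first bound in \eqref{eq:sim} follow from Lemmas~\ref{lem:count}, \ref{lem:consistent} and~\ref{lem:smooth}. Since $f-g=g_{K,N+1}-G_{N+1}$, the second bound follows from Lemma~\ref{lem:layers} with the seminorm of order $p+1$.

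Under the separation hypothesis, consider \eqref{eq:patch} with $k=K$ and $t=N+1$. Its $s$th term vanishes near every query point other than $x_s$, and it has zero $p$-jet at $x_s$. Hence the components $f_i+g-f$ give the same answers as the $f_i$, and their average is $g$. They still satisfy the first bound in \eqref{eq:sim}, because Lemma~\ref{lem:layers} gives $|f-g|_q\le C\sigma^qL_q$.
\end{proof}

A method that works with finitely many bits has bounded and separated query points. For such methods, $g$ need not be bounded. We use the cutoff function
\[
\chi(x):=\psi(2-\|x\|^2/R^2).
\]
It equals $1$ on $B(0,R)$, has compact support in $B(0,2R)$, and satisfies $|\chi|_j\le CR^{-j}$.

\begin{corollary}\label{cor:exact}
Suppose that {\bf(A1)} holds, that all queries of $\cA$ lie in $B(0,R)$, and that distinct query points are always at least $20\cdot2^{-K}R$ apart. Let $1\le m\le p$, and let $L_{m+1},\ldots,L_{p+1}>0$ satisfy $L_q\le RL_{q+1}$. There is a full-sample method, using one more evaluation than in Theorem~\ref{thm:sim}, with the following property. For every $g\in C^p(\R^n)$ with $|g|_q\le L_q$ for $m<q\le p+1$, it returns the output of $\cA$ on components such that
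\[
\frac1d\sum_{i=1}^df_i=g,\qquad|f_i|_q\le CK\sigma^qL_q\quad(m<q\le p+1).
\]
\end{corollary}

\begin{proof}
One evaluation gives the Taylor polynomial $\Pi$ of degree $m$ of $g$ at $0$. Put $L_q:=R^{m+1-q}L_{m+1}$ for $q\le m$. By Taylor's theorem and the Leibniz rule, $\tilde g:=\chi\cdot(g-\Pi)$ satisfies $|\tilde g|_q\le CL_q$ for all $q$. An evaluation of $\tilde g$ costs one evaluation of $g$ of the same order.

Apply Theorem~\ref{thm:sim} to $\tilde g$ and to the method that adds $\Pi$ to every component and then runs $\cA$. This gives components $\tilde f_i$ with average $\tilde g$. The functions $f_i:=\tilde f_i+g-\tilde g$ have the required average and bounds, and they equal $\tilde f_i+\Pi$ on $B(0,R)$.
\end{proof}

The case $p=2$, $m=1$ corresponds to Lipschitz gradients and Lipschitz Hessians, as in the second-order analysis of \cite{GG}. Since the average is exactly $g$, Corollary~\ref{cor:exact} preserves every other assumption on the average and every requirement on the output that is stated in terms of the average.

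\section{Complexity of Computing Approximate Critical Points}\label{sec:4}

We now allow arbitrary query points, and we remove the loss in the Lipschitz constant. The instances are those that satisfy the following assumption.
\begin{itemize}
\item[\textbf{(A3)}] $f_i\in C^p(\R^n)$ and $|f_i|_{p+1}\le L$ for all $i$, and $f(0)-\inf f\le\Delta$.
\end{itemize}
We say that a method \textit{solves} the problem $(L,\Delta,\varepsilon_g,\varepsilon_H)$ if, on every such instance, it returns a point $x$ with
\begin{equation}\label{eq:task}
\|\nabla f(x)\|\le\varepsilon_g,\qquad\lambda_{\min}(\nabla^2f(x))\ge-\varepsilon_H,\qquad f(x)\le f(0)+\Delta .
\end{equation}
The value $\varepsilon_H=\infty$, which is required when $p=1$, means that the second condition is absent. Set
\[
\ell:=\min\left\{(\varepsilon_g/L)^{1/p},(\varepsilon_H/L)^{1/(p-1)}\right\},\qquad T:=\frac\Delta{L\ell^{p+1}},\qquad\nu:=2p(p+2),
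\]
where the second entry of the minimum is omitted if $\varepsilon_H=\infty$. We assume that $T\ge1$. Regularized Taylor methods, which are descent methods, solve the problem with $CT$ full evaluations \cite{BGMST,CGT}.

For $a,b>0$, the substitution $f_i\mapsto af_i(b\,\cdot)$ turns the problem into the equivalent problem
\begin{equation}\label{eq:scale}
(ab^{p+1}L,\ a\Delta,\ ab\,\varepsilon_g,\ ab^2\varepsilon_H)
\end{equation}
and leaves $T$ unchanged. In the proofs we may therefore assume that $L=\ell=1$. Then $\Delta=T$ and $\varepsilon_g,\varepsilon_H\ge1$.

Let $\cA$ satisfy (A1) and solve this problem. Define
\begin{equation}\label{eq:par}
K:=\lceil A\ln(3PT)\rceil,\qquad M:=C_1K^{p+2},\qquad\Delta':=\frac T{4^{p+1}M^{2p}} .
\end{equation}
The constants $C_1\ge1$ and $A$ depend only on $p$. We choose $C_1$ first, large enough for the two places indicated below. We then choose $A$ so large that
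\begin{equation}\label{eq:large}
\ln(16KP+2)\le K\qquad\text{and}\qquad2^K\ge C_2TK^{C_2},
\end{equation}
where $C_2$ is a sufficiently large constant depending on $p$ and $C_1$.

The next lemma confines the problem to a ball and applies the simulation there.

\begin{lemma}\label{lem:phase}
There is a full-sample method $\cB$, defined for all $g\in C^p(\R^n)$ with $|g|_{p+1}\le M$, that makes at most $1+16KP$ evaluations of order $p$, plus one evaluation of order $j$ for each sweep of order $j$. Its first evaluation is at $0$. If $g(0)-\inf g\le\Delta'/2$, its output satisfies \eqref{eq:task} for $g$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:scale} with $b=4M^2$ and $a=1/(4b^p)$. Then $ab\le1/4$, and $ab^2\le1/4$ if $p\ge2$. So $\cA$ yields a method $\cA'$, with the same budgets, that solves the problem $(M^2,\Delta',\varepsilon_g/4,\varepsilon_H/4)$.

One evaluation gives the Taylor polynomial $\Pi$ of degree $p$ of $g$ at $0$, and we may assume that $g(0)=0$. With $R:=4T$, define the known functions
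\[
Y(x):=\Pi(x)+M\left(R^2+\|x\|^2\right)^{(p+1)/2},\qquad\omega(x):=\tfrac14\Big(\sqrt{1+\|x\|^2}-1\Big).
\]
Taylor's theorem gives $Y\ge g$. Direct differentiation gives $|Y+\omega|_{p+1}\le CM$ and $|\omega|_1,|\omega|_2\le1/4$. The function $\tilde g:=\chi\cdot(g-Y)$ satisfies $|\tilde g|_q\le CMR^{p+1-q}$ for all $q$, so it belongs to a class of the form (A2).

The method $\cB$ is Algorithm~1, applied to $\tilde g$ and to the method that adds $Y+\omega$ to every component and then runs $\cA'$. By Theorem~\ref{thm:sim}, it makes the stated number of evaluations. It returns the output $x$ of $\cA'$ on components $f_i=\tilde f_i+Y+\omega$, where the $\tilde f_i$ satisfy \eqref{eq:sim}. Since $\sigma\le K$,
\[
|f_i|_{p+1}\le CK^{p+2}M\le M^2,
\]
provided that $C_1$ is large enough.

Let $f$ be the average of the $f_i$, and put
\[
F:=\tilde g+Y+\omega=\chi g+(1-\chi)Y+\omega .
\]
Then $F\ge g+\omega$, with equality on $B(0,R)$. By \eqref{eq:sim} and \eqref{eq:large},
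\[
|f-F|_q\le CK^pM2^{-K}R\le\eta:=\tfrac14\min\{1,\Delta'\}\qquad(0\le q\le p).
\]

Suppose now that $g\ge-\Delta'/2$. Then $f(0)-\inf f\le\Delta'/2+2\eta\le\Delta'$, so $\cA'$ succeeds on $f_1,\ldots,f_d$. In particular,
\[
g(x)+\omega(x)\le f(x)+\eta\le f(0)+\Delta'+\eta\le\tfrac32\Delta' .
\]
This gives $g(x)\le T$ and $\omega(x)\le2\Delta'\le T/2$. Hence $\|x\|\le1+2T<R$, and $F=g+\omega$ near $x$. Therefore
\[
\|\nabla g(x)\|\le\varepsilon_g/4+\eta+1/4\le\varepsilon_g .
\]
If $\varepsilon_H<\infty$, then $p\ge2$, and in the same way $\lambda_{\min}(\nabla^2g(x))\ge-\varepsilon_H/4-\eta-1/4\ge-\varepsilon_H$.
\end{proof}

To recover the original gap we will restart $\cB$. The following lemma shows that, unless the evaluations reveal a point with a low value, they are consistent with a function whose gap is small. An interpolation result of this kind for $p=1$ appears in \cite{DS}. We write $\Pi_c$ for the Taylor polynomial of degree $p$ of $g$ at $c$.

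\begin{lemma}\label{lem:lift}
Let $|g|_{p+1}\le1$, $\tau>0$ and $\gamma\in\R$, and let $Z$ be a nonempty set of at most $e^K$ points. Suppose that $\inf g\ge\gamma-2^{K-1}\tau$ and that
\begin{equation}\label{eq:high}
\Pi_c(x)+\|x-c\|^{p+1}\ge\gamma-\tau\qquad\text{for all }c\in Z\text{ and }x\in\R^n.
\end{equation}
Then there is a function $\bar g$, equal to $g$ near $Z$, with $|\bar g|_{p+1}\le CK^{p+2}$ and $\inf\bar g\ge\gamma-2^{p+3}\tau$.
\end{lemma}

\begin{proof}
For $0\le j<K$, let $s_j:=2^j\tau^{1/(p+1)}$ and $\theta_j:=\prod_{c\in Z}(1-\beta_{c,s_j})$, where the cutoff functions are built with $\sigma=K$. Lemma~\ref{lem:prod} gives $|\theta_j|_{p+1}\le C(K/s_j)^{p+1}$. Thus
\[
\bar g:=g+2\sum_{j=0}^{K-1}(4s_j)^{p+1}\theta_j
\]
has the stated smoothness and equals $g$ near $Z$.

Let $D$ be the distance from a point $x$ to $Z$. Taylor's theorem at the nearest point of $Z$, together with \eqref{eq:high}, gives $g(x)\ge\gamma-\tau-2D^{p+1}$. We distinguish three cases.
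\\[2mm]
\textbf{Case I:} $D<2s_0$. Then $\bar g(x)\ge g(x)\ge\gamma-(1+2^{p+2})\tau$.
\\[2mm]
\textbf{Case II:} $2s_j\le D<4s_j$ for some $j<K$. Then $\theta_j(x)=1$, and so $\bar g(x)\ge\gamma-\tau$.
\\[2mm]
\textbf{Case III:} $D\ge4s_{K-1}$. Then $\theta_{K-1}(x)=1$, and so $\bar g(x)\ge\inf g+2^{K-1}\tau\ge\gamma$.
\end{proof}

Let $\cP_d$ be the least integer $P\ge1$ for which some deterministic method solves the problem $(L,\Delta,\varepsilon_g,\varepsilon_H)$ in dimension $n$ with at most $dP$ component queries and no sweeps. Equivalently, a sweep is charged as $d$ component queries. Thus $\cP_1$ is the classical evaluation complexity for a single function. We can now state the main result.

\begin{theorem}\label{thm:main}
Let $n,d\ge1$ and $T\ge1$, and consider the task \eqref{eq:task} under {\bf(A3)}. The following statements hold with $\nu=2p(p+2)$ and with a constant $C$ that depends only on $p$.
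\begin{itemize}
\item[(a)] Suppose that a method satisfying {\bf(A1)} solves the problem, and put $\Lambda:=\ln(3PT)$. Then there is a full-sample method that returns a point satisfying \eqref{eq:task} for every $g$ with
\[
|g|_{p+1}\le L\qquad\text{and}\qquad g(0)-\inf g\le\frac{\Delta}{C\Lambda^\nu}.
\]
It makes at most $C\Lambda P$ evaluations of order $p$, plus one evaluation of order $j$ for each sweep of order $j$.
\item[(b)] With the same parameters $(L,\Delta,\varepsilon_g,\varepsilon_H)$ and the same dimension throughout,
\[
\cP_d\ \le\ \cP_1\ \le\ C\ln^{\nu+1}(3T)\,\cP_d .
\]
\end{itemize}
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:phase}, since \eqref{eq:par} gives $K\le C\Lambda$ and $T/\Delta'\le CK^\nu$.

In (b), the first inequality holds because $d$ component queries give one evaluation of $f$. For the second, let $\cA$ attain $P=\cP_d$ without sweeps, and let $\cB$ be given by Lemma~\ref{lem:phase}. Since $P\le\cP_1\le CT$, we have $K\le C\ln(3T)$. Put $\tau:=\Delta'/2^{p+4}$. Then $T/\tau\le CK^\nu$, and $T/\tau\le2^{K-1}$ by \eqref{eq:large}.

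Let $|g|_{p+1}\le1$ and $g(0)-\inf g\le T$. We proceed in phases, starting from $z=0$. In a phase, we run $\cB$ with $z$ as the origin and then evaluate the $p$-jet of $g$ at its output $x$. Let $Z$ be the set of points evaluated in this phase. It contains $z$ and $x$, and $|Z|\le16KP+2\le e^K$. We know $\Pi_c$ for every $c\in Z$, so we can test \eqref{eq:high} with $\gamma=g(z)$.
\\[2mm]
\textbf{Case I:} \eqref{eq:high} fails for some $c\in Z$ at a point $z^+$. Then
\[
g(z^+)\le\Pi_c(z^+)+\|z^+-c\|^{p+1}<g(z)-\tau,
\]
and we start a new phase from $z^+$. In particular, every phase starts at a point with $g(z)\le g(0)$.
\\[2mm]
\textbf{Case II:} \eqref{eq:high} holds. We return $x$. Since $\inf g\ge g(z)-T\ge g(z)-2^{K-1}\tau$, Lemma~\ref{lem:lift} applies. It gives a function $\bar g$, equal to $g$ near $Z$, with $\bar g(z)-\inf\bar g\le\Delta'/2$. Also $|\bar g|_{p+1}\le M$, provided that $C_1$ is large enough. The run of $\cB$ on $\bar g$ is identical to its run on $g$. By Lemma~\ref{lem:phase}, the point $x$ satisfies the two stationarity conditions for $\bar g$, and $\bar g(x)\le\bar g(z)+T$. Because $x,z\in Z$ and $g(z)\le g(0)$, it satisfies \eqref{eq:task} for $g$.
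\\[2mm]
Case~I occurs at most $T/\tau$ times. Hence $\cP_1\le(1+T/\tau)(16KP+2)\le CK^{\nu+1}P$.
\end{proof}

\section{Illustrative Lower Bounds}\label{sec:5}

We combine Theorem~\ref{thm:main} with two published results for a single function. Both concern the case $\varepsilon_H=\infty$.

Hollender and Zampetakis \cite{HZ} proved that, for $p=1$ and $n=2$, deterministic methods need $\Omega(1/\varepsilon_g)$ values and gradients to find an $\varepsilon_g$-stationary point when $L$ and $\Delta$ are fixed. They also proved that $\mathcal O(1/\varepsilon_g)$ values suffice. By \eqref{eq:scale}, their lower bound gives $\cP_1\ge\sqrt T/C$.

Carmon, Duchi, Hinder and Sidford \cite{CDHS} constructed, for every $p$, a smooth function $h$ on $\R^m$ that satisfies (A3) with $d=1$. Here $m=\lfloor cT\rfloor$ is assumed positive, and $c\in(0,1]$ depends only on $p$. If $y_j=\cdots=y_m=0$, then the derivatives of $h$ at $y$ involve only the first $j$ coordinates. If $y_m=0$, then $\|\nabla h(y)\|>\varepsilon_g$.

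\begin{corollary}\label{cor:lower}
Let $T\ge1$ and $d\ge1$. Suppose that a method satisfying {\bf(A1)} solves the problem $(L,\Delta,\varepsilon_g,\infty)$.
\begin{itemize}
\item[(a)] If $p=1$, $n\ge2$ and the method makes no sweeps, then $P\ge\sqrt T/(C\ln^7(3T))$.
\item[(b)] If the method makes at most $V$ sweeps, all of order zero, and $n\ge2T+V$, then $P\ge T/(C\ln^{\nu+1}(3T))$.
\end{itemize}
\end{corollary}

\begin{proof}
(a) A function of two variables is also a function of $n$ variables, so $\cP_1\ge\sqrt T/C$ for all $n\ge2$. Now apply Theorem~\ref{thm:main}(b).

(b) We may assume that $P\le T$, so that $\Lambda\le2\ln(3T)$. Consider the full-sample method of Theorem~\ref{thm:main}(a), and take $h$ for the gap $\Delta/(C\Lambda^\nu)$. Then $m=\lfloor cT/(C\Lambda^\nu)\rfloor$. If $m=0$, the claim follows from $P\ge1$.

Suppose that $m\ge1$ and that the full-sample method always makes fewer than $m$ evaluations of order $p$. We answer according to $g(x)=h(\langle u_1,x\rangle,\ldots,\langle u_m,x\rangle)$, with orthonormal vectors $u_j$ chosen during the run. At the $j$th evaluation of order $p$, we choose $u_j$ orthogonal to all points queried so far, including the current one. An evaluation of order zero requires no new vector. At the end, we choose the remaining vectors orthogonal to all query points and to the output. This is possible because $n\ge2m+V$.

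All answers are correct for $g$. The output $x$ satisfies $\langle u_m,x\rangle=0$, and so $\|\nabla g(x)\|>\varepsilon_g$, which is a contradiction. Hence $C\Lambda P\ge m$, and the claim follows.
\end{proof}

For $n=2$, part (a) matches, up to logarithms, the cost of running the method of \cite{HZ} with full samples. Part (b) applies to methods organized like the first-order method of \cite{GG}, which make $\mathcal O(\varepsilon_g^{-2})$ exact function evaluations. Once $n$ exceeds a suitable multiple of $\varepsilon_g^{-2}$, such a method needs, up to logarithms, order $d\,\varepsilon_g^{-2}$ component gradients in the worst case. This holds however large $d$ is, and however the component values are used to choose the samples.

\section{Conclusion}\label{sec:6}

For finite sums of possibly nonconvex components with a common Lipschitz constant for their $p$th derivatives, we showed that a deterministic sub-sampled method can be simulated by a full-sample method of nearly the same cost. For the task \eqref{eq:task}, the worst-case gain from deterministic subsampling is at most a power of $\ln(3T)$, uniformly in the dimension and in the number of components. Selecting samples by component values does not change this, apart from a polylogarithmic loss in the admissible gap. A polynomial gain in this model therefore requires randomization or further assumptions on the components.

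Three questions remain open. We do not know whether the logarithmic factors are necessary, and we have not tried to minimize their exponents. The last condition in \eqref{eq:task} is used only to limit the number of scales, and it may be removable. Finally, we treat every component query as a query of order $p$. It would be useful to have a simulation in which individual queries of lower order, and not only sweeps, are replaced by evaluations of that same order.

\begin{thebibliography}{99}

\bibitem{AS} Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

\bibitem{Bar} Y.~Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.

\bibitem{BGMST} E.~G. Birgin, J.~L. Gardenghi, J.~M. Mart\'inez, S.~A. Santos and Ph.~L. Toint. Worst-case evaluation complexity for unconstrained nonlinear optimization using high-order regularized models. \emph{Math. Program.}, 163:359--368, 2017.

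\bibitem{BM} S.~Bubeck and D.~Mikulincer. How to trap a gradient flow. In \emph{COLT}, 2020.

\bibitem{CDHS} Y.~Carmon, J.~C. Duchi, O.~Hinder and A.~Sidford. Lower bounds for finding stationary points I. \emph{Math. Program.}, 184:71--120, 2020.

\bibitem{CGT} C.~Cartis, N.~I.~M. Gould and Ph.~L. Toint. A concise second-order complexity analysis for unconstrained optimization using high-order regularized models. \emph{Optim. Methods Softw.}, 35:243--256, 2020.

\bibitem{CBS} S.~Chewi, S.~Bubeck and A.~Salim. On the complexity of finding stationary points of smooth functions in one dimension. In \emph{ALT}, 2023.

\bibitem{DS} Y.~Drori and O.~Shamir. The complexity of finding stationary points with stochastic gradient descent. In \emph{ICML}, 2020.

\bibitem{EKZ} N.~Emmenegger, R.~Kyng and A.~N. Zehmakan. On the oracle complexity of higher-order smooth non-convex finite-sum optimization. In \emph{AISTATS}, 2022. arXiv:2103.05138.

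\bibitem{FLLZ} C.~Fang, C.~J. Li, Z.~Lin and T.~Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem{GG} M.~L.~N. Gon\c calves and G.~N. Grapiglia. Sub-sampled trust-region methods with deterministic worst-case complexity guarantees. arXiv:2507.17556, 2025.

\bibitem{HZ} A.~Hollender and M.~Zampetakis. The computational complexity of finding stationary points in non-convex optimization. In \emph{COLT}, 2023.

\bibitem{LN} J.~R. Lee and A.~Naor. Extending Lipschitz functions via random metric partitions. \emph{Invent. Math.}, 160:59--95, 2005.

\bibitem{PTJ} Y.~Peng, Z.~Tang and W.~Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.

\bibitem{Tal} A.~Tal. Properties and applications of Boolean function composition. In \emph{ITCS}, 2013.

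\bibitem{Vav} S.~A. Vavasis. Black-box complexity of local minimization. \emph{SIAM J. Optim.}, 3:60--80, 1993.

\bibitem{Whi} H.~Whitney. Analytic extensions of differentiable functions defined in closed sets. \emph{Trans. Amer. Math. Soc.}, 36:63--89, 1934.

\bibitem{WS} B.~Woodworth and N.~Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{NeurIPS}, 2016. arXiv:1605.08003.

\bibitem{Wu} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li and Z.~Lin. Matching upper and lower bounds for higher-order nonconvex finite-sum optimization. arXiv:2609.28202, 2026.

\end{thebibliography}

\end{document}
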